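# Modeling Cardinality Constraints on Bounded Nonnegative Variables with Θ(K log(2n/K)) Extra Variables and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A cardinality constraint allows at most $K$ of $n$ variables in $[0,1]$ to be non-zero. It is a disjunction of $\binom nK$ polytopes, and its standard formulation has $n$ binary variables and $n+1$ extra constraints. We prove that, for all $1\le K<n$, the smallest mixed integer binary formulation has a total of $\Theta(K\log(2n/K))$ binary variables, auxiliary continuous variables and extra constraints. The original variables and their bounds are not counted. For $K\le n/2$ this size is logarithmic in the number of polytopes. Without auxiliary continuous variables, the least number of extra constraints is within one of the optimal number of tests in a disjunct group testing design. This number is not logarithmic when $K\to\infty$ and $K/n\to0$. For general disjunctions of coordinate faces of polylogarithmic dimension, we give a necessary and sufficient condition for the existence of formulations whose size and coefficient length are polylogarithmic. The main construction is probabilistic and has large constants.

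## 1 Introduction

Vielma and Nemhauser [18] showed that several classical disjunctions have mixed integer programming (MIP) formulations that are exponentially smaller than their lists of alternatives. They considered constraints of the form

$$\lambda\in\bigcup_{i\in I}Q(S_i),\qquad Q(S)=\{\lambda\in\Omega:\operatorname{supp}\lambda\subseteq S\}. \tag{1}$$

Here $S_i\subseteq J=[n]:=\{1,\dots,n\}$, and the *ground set* $\Omega$ is either $[0,1]^J$ or $\{\lambda\ge0:\sum_j\lambda_j\le1\}$. We assume that $n\ge2$, that the sets $S_i$ cover $J$, and that none of them contains another. Logarithms are in base two.

A *formulation* of (1) is a system

$$\lambda\in\Omega,\qquad A\lambda+By+Cx\le\gamma,\qquad x\in\{0,1\}^p,\quad y\in\mathbb R^q \tag{2}$$

whose projection onto $\lambda$ is the set in (1). If $A$ has $m$ rows, the formulation has $m$ *extra constraints* and *size* $p+q+m$. It is *non-extended* if $q=0$.

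Formulations of size $O(\log|I|)$ are derived in [18] from independent branching schemes. That paper ends by asking for necessary conditions, and for more general sufficient conditions, for such formulations to exist. Its test case is the *cardinality constraint*, where the $S_i$ are all the $K$-element subsets of $J$. The standard formulation of this constraint is

$$\lambda\in\Omega,\qquad\lambda_j\le x_j\quad\forall j\in J,\qquad\sum_{j\in J}x_j\le K,\qquad x\in\{0,1\}^J. \tag{3}$$

As noted in [18], this formulation has logarithmic order when $K=n/2$. The case $K=1$ is the SOS1 constraint, which also has a logarithmic formulation. Applications such as sparse regression and portfolio selection [15] usually lie between these cases.

Huchette and Vielma [9] characterized the constraints that have independent branching schemes, and showed that cardinality constraints have no scheme with few alternatives per level. The usual ways of saving binary variables add many continuous ones. Writing $\lambda$ as a sum of $K$ SOS1 vectors takes $K\lceil\log n\rceil$ binary and $Kn$ continuous variables. The disaggregated logarithmic formulation [9,17] takes $\lceil\log|I|\rceil$ binary and $K|I|$ continuous variables. In satisfiability, hashing gives encodings with few auxiliary variables, but at least $2(n-K)$ clauses are needed when $n\ge K+7$ [1,12]. We know of no earlier MIP formulation of size $O(\log|I|)$ for unbounded $K=o(n)$.

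Our main result determines the optimal size for every $K$.

**Theorem 1** *For $1\le K<n$ and either ground set, every formulation of the cardinality constraint has size greater than $K\log(2n/K)$, and there is one of size $O(K\log(2n/K))$. This formulation has integer coefficients of absolute value $n^{O(1)}$, and its LP relaxation projects onto the convex hull of the constraint. For $K\le n/2$ its size is $O(\log|I|)$.*

All implied constants are absolute. Size counts rows and columns, not non-zero coefficients.

Section 2 determines, to within one, the number of extra constraints needed by non-extended formulations of any constraint (1). It follows that Theorem 1 requires auxiliary continuous variables. Section 3 develops systems that move data cheaply. Section 4 uses them to list the non-zero components of $\lambda$, which proves Theorem 1. Section 5 gives a necessary and sufficient condition for polylogarithmic formulations with short coefficients when the sets $S_i$ are small. Section 6 concludes.

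## 2 Formulations Without Auxiliary Continuous Variables

An independent branching scheme enforces (1) by fixing groups of variables to zero. We show that every non-extended formulation contains such a family of groups, whatever its coefficients are.

**Definition 1** Sets $T_1,\dots,T_m\subseteq J$ form a *fixing family* for (1) if every $J\setminus S_i$ is a union of some of them. Let $\rho$ be the least number of sets in a fixing family.

Thus $\rho$ is the rectangle covering number of the relation $j\notin S_i$. Such covering numbers were introduced into polyhedral combinatorics by Yannakakis [20].

**Theorem 2** *The least number of extra constraints in a non-extended formulation of* (1) *is $\rho$ or $\rho+1$.*

*Proof* Given a fixing family, take binary variables $x_i$ for $i\in I$ and impose

$$\sum_{i\in I}x_i\le1,\qquad\sum_{j\in T_t}\lambda_j\le|T_t|\sum_{i:\,S_i\cap T_t\ne\emptyset}x_i\quad\forall t.$$

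When $x_i=1$ this describes $Q(S_i)$. When $x=0$ it describes a subset of every $Q(S_i)$.

Conversely, take a formulation (2) with $q=0$ and let $T_t=\{j:A_{tj}>0\}$. Fix $i$. The finitely many polytopes $P_x=\{\lambda\in\Omega:A\lambda\le\gamma-Cx\}$ cover $Q(S_i)$, so some $P_x\cap Q(S_i)$ has dimension $|S_i|$. Let $\lambda^*$ lie in its relative interior. Every row that is tight at $\lambda^*$ has zero coefficients on $S_i$.

Let $j\notin S_i$. Increasing $\lambda^*_j$ slightly gives a point of $\Omega$ with support $S_i\cup\{j\}$. This point violates (1), so some tight row $t$ has $A_{tj}>0$. Hence $j\in T_t\subseteq J\setminus S_i$. □

For the cardinality constraint, a fixing family is exactly a *$K$-disjunct* group testing design [11]: for every $K$-set $S$ and every $j\notin S$, some test contains $j$ and avoids $S$. The classical bounds for such designs [4,5] are

$$\rho\ge\min\Big\{n,\binom{K+2}2\Big\},\qquad\rho\ge c_0\min\Big\{n,\frac{K^2\log n}{\log K}\Big\}\quad(K\ge2), \tag{4}$$

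where $c_0>0$ is absolute. The first is due to Bassalygo.

**Corollary 1** *Non-extended formulations of the cardinality constraint of size $O(\log|I|)$ exist if $K$ is bounded, or if $K/n$ is bounded away from $0$ and $1$. They do not exist if $K\to\infty$ and $K/n\to0$, or if $K/n\to1$. For $\sqrt{2n}\le K<n$, every non-extended formulation has at least $n$ extra constraints.*

*Proof* For bounded $K$, a random choice gives $O(\log n)$ partitions of $J$ into $K+1$ classes such that each $(K+1)$-set meets all the classes of some partition. For each partition, require $\lambda$ to vanish on one class. This is the perfect hashing idea of [1]. If $K/n$ is bounded away from $0$ and $1$, use (3).

For the negative statements apply Theorem 2. We have $\log|I|\le K\log(en/K)$, and both terms in the second bound of (4) are of larger order when $K\to\infty$ and $K/n\to0$. The first bound gives the last statement. It also covers $K/n\to1$, because then $\log|I|=o(n)$. □

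*Example 1* For $K=\lceil\sqrt{2n}\rceil$, no non-extended formulation saves more than one constraint over (3). Theorem 1 gives a formulation of total size $O(\sqrt n\log n)$.

## 3 Moving Data with Few Variables and Constraints

A *system* is a set of linear constraints on binary and bounded continuous variables. Its size is its number of constraints and new variables. Every number handled below has a known bound, which determines the big-$M$ coefficients but does not affect the size.

We use the standard models for three kinds of operations. A Boolean gate, a comparison of integers, or a linear constraint conditional on a binary variable has size $O(1)$. Expanding an $\ell$-bit integer into bits has size $O(\ell)$. Multiplying it by a continuous variable also has size $O(\ell)$.

An *item* is a tuple of $O(1)$ numbers together with a binary flag that may mark it as *blank*. Copying an item conditionally has size $O(1)$, however many bits its entries have.

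**Lemma 1** *Each of the following conditions is modeled by a system of size $O(m\log 2m)$.*

(a) *One sequence of $m$ items is a permutation of another.*

(b) *Given at most $m$ "entries" and $m$ "queries", each with a key and a vector, every non-blank query can be assigned to a non-blank entry with the same key, so that the vector of each non-blank entry is the sum of the vectors assigned to it.*

*Proof* For (a), use a permutation network [19] with one binary variable per switch. For (b), permute the entries and queries together. Require every non-blank query to be immediately preceded by a non-blank item with the same key. Accumulate the query vectors from right to left. At each non-blank entry, equate its vector with the accumulated sum and reset the sum. □

We call (b) *matching*, and sometimes use it without vectors.

Permuting $K$ items costs $\log K$ per item, whereas Theorem 1 allows only $\log(2n/K)$. We therefore place items at the nodes of an expander and move them short distances.

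Let $\Gamma=\mathrm{SL}_2(\mathbb F_\pi)$ for an odd prime $\pi$, and call its elements *nodes*. We use eight *letters*: the four matrices $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$, and four copies of the identity. Let $W^r$ be the set of the $8^r$ words of length $r$. A word acts through the product of its letters. Shorter words are padded with identities.

For $f:\Gamma\to\mathbb R$ with mean $\bar f$, let $Tf(g)=8^{-r}\sum_{b\in W^r}f(gb)$. By Selberg's theorem these Cayley graphs are expanders [13, Section 4.4]. That is, there is an absolute constant $\sigma<1$ such that

$$\|Tf-\bar f\|_2\le\sigma^r\|f\|_2. \tag{5}$$

The same holds with $bg$ in place of $gb$. The operator $T$ does not change if $b$ is replaced by $b^{-1}$.

**Lemma 2** *Let $\Lambda\ge1$ and $\mu>0$, and let $f:\Gamma\to[0,\Lambda\mu]$ have mean at most $\mu$. Suppose that $\sigma^r\le1/(4\Lambda)$, and put $D=8^r$. Then there are sets $B_g\subseteq W^r$ with $|B_g|\ge D/2$ such that*

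$$\sum_{(g,b):\ b\in B_g,\ gb=g'}f(g)\le2D\mu\qquad\forall g'\in\Gamma.$$

*The same holds for multiplication on the left.*

*Proof* Let $X_0=\Gamma$ and define

$$Y_j=\{g:T(f1_{X_j})(g)>2\mu\},\qquad X_{j+1}=\{g:T1_{Y_j}(g)>1/2\}.$$

By induction, both sequences decrease under inclusion. Inequality (5) gives $|Y_j|\le\sigma^{2r}\Lambda^2|X_j|\le|X_j|/16$. In particular $1_{Y_j}$ has mean at most $1/4$, so (5) also gives $|X_{j+1}|\le16\sigma^{2r}|Y_j|\le|Y_j|$. Both sequences therefore reach the empty set.

For $g\in X_j\setminus X_{j+1}$ let $B_g=\{b:gb\notin Y_j\}$, which has at least $D/2$ elements. Given $g'$, let $j$ be the least index with $g'\notin Y_j$. Every $g$ that contributes to the sum lies in $X_j$. The sum is thus at most $D\cdot T(f1_{X_j})(g')\le2D\mu$. □

The next lemma routes items through intermediate destinations, as in Valiant and Brebner [16]. It relies on the fact that left and right multiplication commute, which is also the basis of the left-right Cayley complexes of [3].

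**Lemma 3** *There is a constant $c_1$ such that for $r\ge1$ and $k\ge2^{c_1r}$ the following condition has a system of size $O(k|\Gamma|\log k)$. Each node has $k$ input items and $k$ output items. Each non-blank input contains a pair $(a,b)\in W^r\times W^r$. The non-blank outputs are obtained by moving every such input from its node $g$ to the node $agb$.*

*Proof* Let $P=64^r$. Choose $r'=O(r)$ with $\sigma^{r'}\le1/(4P)$, and let $D=8^{r'}$. Take $c_1$ so that $k\ge PD^2$.

A *lane* has one position at each node. It has binary variables that specify two words $u,v$ of length $O(r)$, and it moves the content of every node $g$ to $ugv$. Applying one letter at a time models a lane with size $O(r|\Gamma|)$.

Every non-blank input chooses words $a',b'\in W^{r'}$ and travels in four rounds:

$$g\ \longrightarrow\ gb'\ \longrightarrow\ a'agb'\ \longrightarrow\ a'agb\ \longrightarrow\ agb.$$

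The word pairs for these rounds are $(1,b')$, $(a'a,1)$, $(1,b'^{-1}b)$ and $(a'^{-1},1)$. They are computed at the input with size $O(r)$ and carried as four integers.

Each round has $17k$ lanes. A non-blank item may enter a lane only if the lane has the word pair that the item needs. At each node we permute the items before, between and after the rounds, with blanks in all surplus input and output positions. This system has the stated size, and all its solutions satisfy the condition.

It remains to show that $17k$ lanes suffice whenever at most $k$ items start and at most $k$ items end at each node. For a type $\theta=(a,b)$, let $f_\theta(g)$ count the items of that type that start at $g$. Put $\mu_\theta=\bar f_\theta+k/P$. Then $f_\theta\le P\mu_\theta$ and $\sum_\theta\mu_\theta\le2k$.

Apply Lemma 2 on the right to $f_\theta$ to obtain the allowed words $b'$. Apply it on the left to the same counts, indexed by destination, to obtain the allowed words $a'$. Distribute the $f_\theta(g)$ items evenly among their allowed pairs $(a',b')$. Each pair receives at most $4f_\theta(g)/D^2+1$ of them.

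In each round we divide the items into classes with a common word pair. The number of lanes that a class needs is the largest number of its items at one node. We may count these items at departure or at arrival.

- In round 1, classify by $b'$. A class has at most $4k/D+PD$ items at a departure node, so $4k+PD^2$ lanes suffice.
- In round 2, classify by $(\theta,a')$. By Lemma 2 a class has at most $8\mu_\theta/D+D$ items at a departure node, so $16k+PD^2$ lanes suffice.
- In rounds 3 and 4, classify by $(\theta,b')$ and by $a'$, and count at arrival. The bounds are those of rounds 2 and 1, respectively. □

Call the elements of $\Gamma\times[k]$ *cells*. A *message* has a *source* cell $(g,p)$, a word $a\in W^r$, an index $q\in[k]$ and a *payload* of $O(1)$ numbers. Its *target* is the cell $(ag,q)$. The following lemma delivers messages even when they are concentrated at a small fraction of the nodes.

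**Lemma 4** *There is a constant $c_2\ge3$ such that for $r\ge1$ and $k\ge2^{c_2r}$ there is a system of size $O(k|\Gamma|\log k)$, with a sequence of $O(k|\Gamma|)$ slots and a vector variable for each cell, that has the following properties.*

(a) *In every solution each slot is blank or holds a message. The values $p,a,q$ and the payload are variables, while $g$ is only determined by the solution. Slots with a common source are consecutive, and a binary variable indicates whether a slot has the same source as its predecessor. The vector of each cell is the sum of the payloads that target it.*

(b) *Consider at most $k|\Gamma|$ messages such that every cell is the source of at most $2^r$ and the target of at most $2^r$ of them. Some solution holds exactly these messages, in any prescribed order within each source.*

*Proof* Choose $r_1=O(r)$ with $\sigma^{r_1}\le2^{-r}/4$. Each cell $(g,p)$ chooses a word $b\in W^{r_1}$. Using Lemma 3, it sends one *token* to the node $gb$. The token has key $(p,b)$ and contains the vector of the cell. A token with key $(p,b)$ at node $g'$ can belong only to the cell $(g'b^{-1},p)$.

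Give each node $13k$ consecutive slots. A non-blank slot has a key $(p,b)$ that must match a token at its node. The cell $(g,p)$ of this token is the source of the slot. Require the slots of each node to be sorted by key, with blanks last. Since each cell has one token, two slots have the same source exactly when they have the same node and key.

A non-blank slot also chooses $\tilde b\in W^{r_1}$. It uses Lemma 3 with the pair $(a,b^{-1}\tilde b)$ to send its payload from $gb$ to $ag\tilde b$. There the payload is matched to a token with key $(q,\tilde b)$, which must be the token of $(ag,q)$. Lemma 1(b) forms the sums. This proves (a) and the size bound.

For (b), give each cell the weight one plus its numbers of outgoing and incoming messages. Each weight is at most $3\cdot2^r$, and the total is at most $3k|\Gamma|$. Let $f(g)$ be the total weight of the cells at $g$. Apply Lemma 2 with $\mu=3k$, $\Lambda=2^r$ and $D=8^{r_1}$.

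Assign the cells at $g$ one at a time to a least loaded word of $B_g$. Each word receives weight at most $2f(g)/D+3\cdot2^r$. The tokens that arrive at any node then have total weight at most $12k+3\cdot2^rD$, which is at most $13k$ for large $c_2$. So the tokens, the slots and the arriving payloads all fit, and Lemma 3 applies with $13k$ items per node. □

## 4 Modeling Cardinality Constraints

We prove a statement stronger than the upper bound of Theorem 1. The formulation produces a list of the non-zero components of $\lambda$, together with any data attached to their indices.

**Theorem 3** *Let $1\le K\le n$, and give each $j\in J$ an $\ell$-bit tag $\tau(j)$. There is a system on $\lambda\in[0,1]^J$ of size $O(K(\log(2n/K)+\ell))$, with integer coefficients of $O(\log n+\ell)$ bits, that contains $O(K)$ distinguished items. Each non-blank distinguished item is a pair consisting of a weight in $[0,1]$ and a tag. The multiset of these pairs, called the* list*, has the following properties.*

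(a) *In every solution the list has at most $K$ pairs, and its pairs of positive weight are exactly the pairs $(\lambda_j,\tau(j))$ for $j\in\operatorname{supp}\lambda$.*

(b) *Every $\lambda\in[0,1]^J$ with $|\operatorname{supp}\lambda|\le K$ extends to a solution whose list has no pair of weight zero.*

The basic step is a moment test known from data stream algorithms [6].

*Example 2* Give the indices in a set $\beta$ distinct integer codes $X(j)$. Suppose that $\lambda\ge0$ and

$$\sum_{j\in\beta}\lambda_jX(j)^\nu=\omega X^\nu\qquad(\nu=0,1,2).$$

Then $\sum_{j\in\beta}\lambda_j(X(j)-X)^2=0$. If $\omega>0$, exactly one component in $\beta$ is non-zero, and it has code $X$ and value $\omega$. The size of this test is linear in the number of bits of $X$.

We hash the indices into *buckets* and read the components one by one, subtracting those already read. This is the peeling method of sparse recovery and invertible Bloom tables [2,8]. Subtracting every component at every stage would be too expensive. We subtract a component only from the buckets that are actually read, and we choose the hash maps so that there are $O(K)$ subtractions in total.

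We first prove the theorem when $n/K$ is at most a small power of $K$.

**Proposition 1** *There are an integer $c$ and a power of two $R_0$ with the following property. If $R\ge R_0$ is a power of two, $n\le KR$ and $K\ge R^c$, then the system of Theorem 3 exists with size $O(K(\log R+\ell))$.*

### 4.1 The Hash Maps

A map $h$ *isolates* $v$ in $U$ if $v$ is the only element of $U$ with value $h(v)$. If $|h(U)|>|U|/2$, then $h$ isolates some element of $U$. The following lemma is the usual random construction of an expander.

**Lemma 5** *Let $L\ge2$, $s\le q$ and $(en/s)(4s/q)^{L/2}\le1/2$. There are maps $\varphi_1,\dots,\varphi_L:[n]\to[q]$ such that every non-empty $U$ with $|U|\le s$ has $|\varphi_t(U)|>|U|/2$ for some $t$.*

*Proof* Choose the maps uniformly and independently. If $|U|=u$ and $|\varphi_t(U)|\le u/2$, then at least $u/2$ elements repeat an earlier value. This has probability at most $2^u(u/q)^{u/2}$. The total failure probability is at most $\sum_{1\le u\le s}[(en/u)(4u/q)^{L/2}]^u$. The bracket is nondecreasing in $u$, so the sum is less than one. □

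We now fix the parameters for Proposition 1, taking $R_0$ sufficiently large.

- Choose $r=O(\log R)$ with $\sigma^r\le R^{-5}$ and $2^r\ge R^7$.
- Choose a power of two $k=R^{O(1)}$ with $k\ge2^{c_2r}$.
- Choose $\Gamma$ so that $K_0:=k|\Gamma|$ satisfies $K\le K_0=O(K)$. This is possible by Bertrand's postulate, because $K\ge k$ for large $c$.

After adding components that are fixed to zero, we index $\lambda$ by the set of *points*

$$V=\Gamma\times([k]\times[R]),\qquad|V|=K_0R.$$

A point $v=(g,u)$ has *node* $g$ and *offset* $u$.

Put $H=6\log R$. Levels $1,\dots,H$ of the construction will read all but $K_0/R^6$ components. Twelve final levels will read the rest. The final levels follow the expander codes of Sipser and Spielman [14].

**Lemma 6** *There are maps $h_{H+1},\dots,h_{H+12}:V\to\Gamma\times[2k]$ of the form $h_i(g,u)=(a_i(u)g,\psi_i(u))$ with $a_i(u)\in W^r$, whose fibers have at most $R$ points, such that every non-empty $U\subseteq V$ with $|U|\le K_0/R^6$ has a point isolated by one of them.*

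*Proof* Apply Lemma 5 to the $kR$ offsets with $q=k$, $s=k/R^2$ and $L=6$. Its condition becomes $64e/R^3\le1/2$. Split the fibers of each map into pieces of at most $R$ offsets. This gives maps $\varphi_1,\dots,\varphi_6$ into $[2k]$ such that every non-empty set of at most $k/R^2$ offsets has an element isolated by one of them.

Let $\alpha$ map the offsets to $W^r$, taking every value equally often. The twelve maps are $(g,u)\mapsto(g,\varphi_t(u))$ and $(g,u)\mapsto(\alpha(u)g,\varphi_t(u))$.

Regard $(g,u)$ as an edge between the left vertex $g$ and the right vertex $\alpha(u)g$ of a bipartite graph. The edges at any one vertex have distinct offsets. Hence we are done if some vertex meets between $1$ and $k/R^2$ edges of $U$.

Otherwise, the sets $Y_1,Y_2$ of left and right vertices met by $U$ each have at most $|U|R^2/k$ elements. Bounding the number of edges between them by (5) gives

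$$|U|\le kR\Big(\frac{|Y_1||Y_2|}{|\Gamma|}+\sigma^r\sqrt{|Y_1||Y_2|}\Big)\le|U|\Big(\frac{|U|R^5}{K_0}+\sigma^rR^3\Big)<|U|,$$

a contradiction. □

Let $\delta=R^{-2000}$ and $s_i=K_0/2^{i-1}$. For $i\in[H]$ define

$$\eta_i=\frac1{100i^2},\qquad w_i=\frac{12s_i}{\eta_i|\Gamma|}=\frac{1200\,i^2k}{2^{i-1}},\qquad d_i=\Big\lceil\frac{\log(6/\delta)}{\eta_i}\Big\rceil.$$

Then $\eta_i\ge1/R$ and $s_i\ge K_0/R^6$, and

$$\sum_iw_i=O(k),\qquad\sum_id_iw_i=O(k\log R). \tag{6}$$

Level $i$ offers $d_i$ hash maps, each with $w_i$ buckets per node. The formulation must evaluate these maps, so they must be described by small tables. As in the extractors of Goldreich and Wigderson [7], we use a small hash function to select an edge of an expander. Given *seeds* $z:V\to[Z]$ and tables $F_{i,t}:[Z]\to W^r\times[w_i]$ for $t\in[d_i]$, define

$$h_{i,t}(v)=(ag,\psi),\qquad\text{where }v=(g,u)\text{ and }(a,\psi)=F_{i,t}(z(v)). \tag{7}$$

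**Lemma 7** *There are seeds and tables, with $Z=R^{O(1)}$, such that the following holds for all $i\in[H]$ and all $U\subseteq V$ with $|U|\le s_i$. At most $s_i/100$ points $v\notin U$ satisfy $h_{i,t}(v)\in h_{i,t}(U)$ for more than $\eta_id_i$ values of $t$.*

*Proof* We drop the index $i$. We use the Chernoff bound $\Pr[\xi\ge\theta]\le2^{-\theta}$, valid when $\xi$ is a sum of independent indicators and $\theta\ge6\,\mathbb E\xi$.

We first choose the tables. Call a family $(E_t)_{t\in[d]}$ of subsets of $W^r\times[w]$ *thin* if its average density is at most $\eta/6$. Call a seed $z$ *bad* for the family if $F_t(z)\in E_t$ for more than $\eta d$ values of $t$.

Fix a thin family and take uniformly random tables. The seeds are bad independently, each with probability at most $2^{-\eta d}\le\delta/6$. So the probability that at least $\delta Z$ seeds are bad is at most $2^{-\delta Z}$. There are at most $2^{d8^rw}$ families. Choose $Z=R^{O(1)}$ with $\delta Z>d8^rw$ at every level. We can then fix tables for which every thin family has fewer than $\delta Z$ bad seeds.

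Next choose the seeds $z(v)$ uniformly and independently. Fix $U$ and condition on the seeds of its points. Define

$$f(g)=\frac1{dw}\sum_{t}\big|\{\psi:(g,\psi)\in h_t(U)\}\big|,\qquad E_t^g=\{(a,\psi):(ag,\psi)\in h_t(U)\}.$$

We must count the points $v=(g,u)\notin U$ whose seed is bad for $(E^g_t)_t$.

We have $0\le f\le1$ and $\bar f\le\eta/12$. The average density of $(E_t^g)_t$ is $8^{-r}\sum_af(ag)$. By (5), this family fails to be thin for at most $12\sigma^{2r}|\Gamma|/\eta$ nodes $g$. These nodes contain at most $12K_0/R^8\le s/200$ points.

The other points outside $U$ have bad seeds independently, each with probability at most $\delta$. Since $|V|/s\le R^7$, the probability that at least $s/200$ of them do so is at most $(200eR^7\delta)^{s/200}$. There are at most $(eR^7)^s$ sets $U$. By the choice of $\delta$, level $i$ fails with probability at most $4^{-s_i}$. The $s_i$ are distinct positive integers, so these probabilities sum to less than one. □

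The next lemma bounds the number of subtractions.

**Lemma 8** *Let $S\subseteq V$ with $|S|\le K_0$. There are indices $t_i\in[d_i]$ and sets $S=U_1\supseteq\dots\supseteq U_{H+1}$ with $|U_i|\le s_i$ that have the following properties. Call a bucket of $h_{i,t_i}$* used *if it meets $U_i\setminus U_{i+1}$.*

(a) *A used bucket of level $i$ contains exactly one point of $U_i$ and at most $4R^6$ points of $S$.*

(b) *The sum of $|\beta\cap S|$ over the used buckets $\beta$ of all levels is $O(K_0)$.*

*Proof* Suppose that $U=U_i$ has been constructed, and drop the index $i$. Let $N_t$ count the points of $U$ that $h_t$ does not isolate in $U$. Let $M_t$ count the points $v\in S\setminus U$ with $h_t(v)\in h_t(U)$. By Lemma 7, the average of $M_t$ is at most $s/100+\eta K_0$.

Let $U'$ be a uniformly random subset of $U$. Consider the pairs $(v,t)$ with $v\in U\setminus U'$ and $h_t(v)\in h_t(U')$. Their expected number is at least $\frac14\sum_tN_t$. By Lemma 7 for $U'$, their number never exceeds $ds/100+\eta ds$. So the average of $N_t$ is at most $0.08s$.

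By Markov's inequality, some $t$ satisfies both $N_t\le0.24s$ and $M_t\le3(s/100+\eta K_0)$. Let $t_i=t$. Obtain $U_{i+1}$ by deleting from $U$ every isolated point whose bucket contains at most $4K_0/s$ points of $S$. Fewer than $s/4$ buckets exceed this bound, so $|U_{i+1}|\le s/2$.

Property (a) holds by construction. The used buckets of this level contain at most $s_i+3(s_i/100+\eta_iK_0)$ points of $S$. Summing over $i$ gives (b). □

### 4.2 The Formulation

*Proof of Proposition 1* The *code* $X(v)$ of a point $v=(g,u)$ is the integer whose binary expansion concatenates $u$, $z(v)$ and $\tau(v)$. It has $O(\log R+\ell)$ bits and does not include $g$.

For each $i\in[H]$, binary *selectors* $x_{i,t}$ with $\sum_tx_{i,t}=1$ choose one map $h_i=h_{i,t}$. The maps $h_i$ for $i>H$ are those of Lemma 6.

At each node we create $k$ *home cells* and one cell for each bucket of each level. The home cell of the point $(g,(p,p'))$ is $(g,p)$. By (6) there are $O(k)$ cells per node. We add $O(k)$ unused cells per node, so that the total number of cells exceeds the bound of Lemma 8(b) plus $12K_0$. We apply Lemma 4 to these cells.

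At level $i$, a point with node $g$, offset $u$ and seed $z$ belongs to a bucket cell $(ag,q)$, where $(a,q)$ depends only on $(i,u,z)$ and the selectors. The tuples $(i,u,z,a,q)$ form a *master table* with $R^{O(1)}$ rows. Each row, encoded as one integer, is an affine function of the selectors. We take $c$ so large that there are at most $K$ rows.

Each non-blank slot has binary variables for a tuple $(i,u,z,a,q)$ and a tag. It also has a continuous *weight* $\omega\in[0,1]$. Its code $X$ is formed from $u$, $z$ and its tag. Its source index is the first component of $u$, its word is $a$, and its target index is $q$. If its source lies at node $g$, we say that it *refers to* the point $(g,u)$. We impose four groups of constraints.

**(C1)** The tuple of each non-blank slot is a row of the master table. To model this, divide the slots into batches as large as the table and match each batch with a copy of the table.

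**(C2)** Along the slots with a common source, the pairs $(u,i)$ increase strictly in lexicographic order. Consecutive slots with the same source and offset have the same code and weight. The slots that refer to one point therefore form a *run*, with distinct levels and a common code and weight. A binary variable $\varepsilon$ equals one exactly at the first slot of each run.

**(C3)** There are at most $K$ runs. At most $K_0/R^6$ runs start at a level greater than $H$. The number of slots of level greater than $H$ is twelve times the number of runs, so each run contains all twelve final levels.

**(C4)** The payload of a slot is $(\omega,\omega X,\omega X^2,\varepsilon)$. Let $(m_0,m_1,m_2,\varepsilon_\beta)$ be the vector of a bucket cell $\beta$ of level $i$, and consider the equations

$$m_\nu=\sum_{v:\,h_i(v)=\beta}\lambda_vX(v)^\nu\qquad(\nu=0,1,2). \tag{8}$$

If $i>H$, we impose (8). If $i\le H$, we require $\varepsilon_\beta\in\{0,1\}$. For each $t$ we then impose (8) with $h_i=h_{i,t}$, conditionally on $\varepsilon_\beta=x_{i,t}=1$.

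The list consists of the weights and tags of the slots with $\varepsilon=1$.

*Size.* There are $O(K)$ slots, and the arithmetic for each has size $O(\log R+\ell)$. Lemma 4 and (C1) contribute $O(K\log R)$. By (6), so do the equations (8). All quantities are bounded by $2^{O(\log n+\ell)}$, which gives the bound on the coefficients.

*Property (a).* Fix a solution. Call the run of a point $v$ *correct* if its weight is zero, or if its code is $X(v)$ and its weight is $\lambda_v$. We claim that if (8) holds at $\beta$, and all but one of the runs that send a message to $\beta$ are known to be correct, then the remaining run is correct too.

Let the remaining run refer to $v=(g,u)$ and have code $X$ and weight $\omega>0$. A correct run of positive weight has the true seed of its point, so by (C1) that point lies in $\beta$. Cancel the terms of these runs from both sides of (8). We obtain

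$$\sum_{v'\in\beta'}\lambda_{v'}X(v')^\nu=\omega X^\nu\qquad(\nu=0,1,2)$$

for a subset $\beta'$ of the bucket. As in Example 2, every $v'\in\beta'$ with $\lambda_{v'}>0$ has $X(v')=X$.

Such a point has the offset and the seed of the slot, and hence the same word $a$. Its node $g'$ satisfies $ag'=ag$, because both are the node of $\beta$. Therefore $v'=v$. The equation for $\nu=0$ now gives $\lambda_v=\omega$, which proves the claim.

Suppose that a run starts at a level $i\le H$, with target $\beta$. Then $\varepsilon_\beta=1$, so (8) holds at $\beta$, and every other run that sends to $\beta$ starts at a lower level. By induction on $i$, all runs that start at a level at most $H$ are correct.

At most $K_0/R^6$ runs remain. The final maps do not depend on seeds, so every run sends to the twelve true final buckets of its point. By Lemma 6, one of the runs not yet shown to be correct is the only such run in one of these buckets. The claim shows that it is correct. Repeating this argument, all runs are correct.

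Finally, sum (8) for $\nu=0$ over the buckets of level $H+1$. This shows that the total weight of the runs is $\sum_v\lambda_v$. Distinct runs refer to distinct points, so every point of $\operatorname{supp}\lambda$ has a run of positive weight.

*Property (b).* Apply Lemma 8 to $S=\operatorname{supp}\lambda$ and select the maps $h_{i,t_i}$. Each $v\in S$ sends a message with weight $\lambda_v$ and code $X(v)$ to every used bucket that contains it, and to its twelve final buckets.

By Lemma 8(b), there are no more messages than cells. A home cell is the source of at most $R(H+12)$ messages, and a bucket is the target of at most $4R^6$. Both numbers are at most $2^r$, so Lemma 4(b) applies.

By Lemma 8(a), the run of a point of $U_i\setminus U_{i+1}$ starts at level $i$, and the run of a point of $U_{H+1}$ starts at level $H+1$. Among the first $H$ levels, the used buckets thus have $\varepsilon_\beta=1$ and the others have $\varepsilon_\beta=0$. Every used or final bucket receives a message from each of its points in $S$, so (8) holds there. Since $|U_{H+1}|\le K_0/R^6$, all the constraints are satisfied. □

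### 4.3 Arbitrary Values of n and K

*Proof of Theorem 3* Let $R$ be the least power of two with $R\ge\max\{R_0,n/K\}$. Then $\log R=O(\log(2n/K))$. If $K\ge R^c$, apply Proposition 1. Otherwise $n\le R^{c+1}$, so it is enough to achieve size $O(K(\log n+\ell))$.

Let $K'=\max\{K,R_0^c\}$, let $R'$ be the largest power of two with $(R')^c\le K'$, and put $q=K'R'$. Then $K'=O(K)$, $R'\ge R_0$ and $\log q=O(\log R')$.

Apply Lemma 5 with $s=2K$. Since $4s/q\le8/R'$, we obtain maps $\varphi_1,\dots,\varphi_L:J\to[q]$ with $L\log q=O(\log n)$. Let $X(j)$ be the integer whose binary expansion is a one followed by the fields $\varphi_1(j),\dots,\varphi_L(j),\tau(j)$. These codes are positive. They are distinct by Lemma 5 for sets of two elements.

The distinguished items are $K$ *records*, with blanks last. A non-blank record has a weight $\omega\in[0,1]$ and a code $X$ in the above format. The codes must increase strictly. We impose

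$$\sum_{j:\,\varphi_t(j)=b}\lambda_jX(j)^\nu=\sum_{\text{records whose $t$-th field is }b}\omega X^\nu\qquad\forall t\in[L],\ b\in[q],\ \nu\in\{0,1,2\}. \tag{9}$$

There are too many equations in (9) to write them out. For fixed $(t,\nu)$, scale the vector of left-hand sides into $[0,1]^q$. Apply Proposition 1 to these linear forms, with parameters $K'$ and $R'$ and with tag $b$ for component $b$. Then match the records with the resulting list, undoing the scaling. The key of a record is its $t$-th field, and its vector is $\omega X^\nu$.

Every solution of this system satisfies (9). If $|\operatorname{supp}\lambda|\le K$, the records $(\lambda_j,X(j))$ for $j\in\operatorname{supp}\lambda$ extend to a solution, which proves (b). Each pair $(t,\nu)$ costs $O(K\log q)$, and the products $\omega X^\nu$ are computed only once. So the size is $O(K(\log n+\ell))$. After clearing denominators, the coefficients have $O(\log n+\ell)$ bits.

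To prove (a), note that (9) for $\nu=0$ gives $|\varphi_t(\operatorname{supp}\lambda)|\le K$ for all $t$. Hence $|\operatorname{supp}\lambda|<2K$ by Lemma 5. If the support is non-empty, some $\varphi_t$ isolates an element $j$ of it.

By (9), the records with $t$-th field $\varphi_t(j)$ have total weight $\lambda_j$ and satisfy $\sum\omega(X-X(j))^2=0$. Their codes are distinct, so one of them is $(\lambda_j,X(j))$. Deleting this record and setting $\lambda_j$ to zero preserves (9). Repeat until $\lambda=0$. The records that remain then have weight zero. □

*Proof of Theorem 1* Theorem 3 with $\ell=0$ gives the upper bound. On the simplex, the convex hull of the constraint is $\Omega$ itself. On the box it is $\{\lambda\in\Omega:\sum_j\lambda_j\le K\}$, and we add this inequality.

For the lower bound, take any formulation (2). The midpoint of two distinct points $1_S/K$ with $|S|=K$ is infeasible, so these points need different values of $x$. Thus $p\ge\log\binom nK\ge K\log(n/K)$, as in [9].

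Suppose that $m\le K$. Then $A\xi=0$ for some $\xi\ne0$ supported on $[K+1]$, and we may assume that $\xi_j>0$ for some $j$. The point $1_{[K+1]\setminus\{j\}}/(2K)$ is feasible. Adding a small positive multiple of $\xi$ preserves (2) but creates $K+1$ non-zero components. Hence $m>K$, and $p+m>K\log(2n/K)$. □

## 5 Extension to Other Constraints with Small Supports

The tags allow further conditions to be imposed on the list instead of on $\lambda$.

*Example 3* Suppose that at most $K$ components may be non-zero, that using component $j$ incurs a nonnegative $\ell$-bit integer charge, and that the total charge is limited by a budget. Take the charges as tags and bound the sum of the tags in the list. Pairs of weight zero can only increase this sum. We obtain a formulation of size $O(K(\log(2n/K)+\ell))$.

For small supports, up to polynomial factors, every formulation with short coefficients can be obtained by testing such a list. The next definition is a nondeterministic version, for set systems, of the implicit representations of Kannan, Naor and Rudich [10]. In this section $K=\max_i|S_i|$.

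**Definition 2** A *labeling of size $s$* for (1) consists of a map $\tau:J\to\{0,1\}^s$ and nondeterministic Boolean circuits $C_1,\dots,C_K$, each with at most $s$ gates of fan-in at most two. For distinct $j_1,\dots,j_r$, the circuit $C_r$ must accept $(\tau(j_1),\dots,\tau(j_r))$ exactly when $\{j_1,\dots,j_r\}$ is contained in some $S_i$.

Let $\mathcal L$ be the least positive size of a labeling. Let $\mathcal F$ be the least $s\ge2$ such that (1) has a formulation of size at most $s$ with integer coefficients of absolute value at most $2^s$.

**Theorem 4** *Every constraint* (1) *satisfies*

$$\mathcal F=O\big(K(\mathcal L+\log n)\big)\qquad\text{and}\qquad\mathcal L\le(K\mathcal F)^{O(1)}.$$

*In particular, consider a family of constraints in which $K$ is polylogarithmic in $|I|$. It has formulations whose size and coefficient length are polylogarithmic in $|I|$ if and only if it has labelings of size polylogarithmic in $|I|$.*

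*Proof* Apply Theorem 3 with the labels as tags. Use Lemma 1 to arrange the list by nonincreasing weight, with blanks last. For each $r\le K$ such that position $r$ is non-blank, require $C_r$ to accept the first $r$ tags. The total size is $O(K(\mathcal L+\log n))$.

In any solution, the first $|\operatorname{supp}\lambda|$ tags are those of the support. Hence the support lies in some $S_i$. Conversely, suppose that the support lies in some $S_i$. Then so does each of its subsets, and the solution given by Theorem 3(b) passes all the tests.

For the second bound, take a formulation that attains $\mathcal F$. Label $j$ by the $j$-th column of $A$, which has $O(\mathcal F^2)$ bits. A set $S$ lies in some $S_i$ exactly when (2) has a solution with $\operatorname{supp}\lambda=S$. The circuit guesses $x$ and decides whether (2), restricted to the columns in $S$, has a solution with $\lambda_j>0$ for all $j\in S$. This is a linear programming problem of encoding length $(K\mathcal F)^{O(1)}$, so it is decided by a circuit of size $(K\mathcal F)^{O(1)}$.

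The last statement follows because $n\le K|I|$. □

## 6 Conclusions

For every $K\le n/2$, the cardinality constraint on bounded nonnegative variables has a formulation whose total size is logarithmic in the number of alternatives. When $K\to\infty$ and $K/n\to0$, such a formulation must use auxiliary continuous variables, and logarithmically many of them are enough. Nonnegativity is essential. On $[-1,1]^n$, the kernel argument in the proof of Theorem 1 applies to every non-zero $\xi$ and forces $n$ extra constraints.

Theorems 2 and 4 address the general question of [18] in two ways. The first determines, to within one, the number of extra constraints of non-extended formulations. The second characterizes polylogarithmic size for small supports and short coefficients. Neither characterizes total size $O(\log|I|)$ for an arbitrary constraint (1).

Our hash maps come from probabilistic arguments, and the constants are far too large for direct use. We do not claim that the LP relaxations have integral extreme points. It remains to find explicit formulations of the same order with small constants, and to determine how much larger a formulation with integral extreme points must be.
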